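# Quantum sample complexity of hidden subgroups of bounded index

Claude

*Autonomous unpublished manuscript*

## Abstract

Ye and Li bounded the classical sample complexity of the hidden subgroup problem ($\mathsf{HSP}$) by two parameters of the hidden subgroup, its index and its rank. For generalized Simon's problem ($\mathsf{GSP}$) both matter classically, but only the index matters quantumly. We ask whether quantum examples remove the dependence on the rank in every finite group, and whether some non-Abelian instance is harder than $\mathsf{GSP}$ of the same index. We prove three results.

i) In every finite group $G$, fewer than $\log_2(N/\delta)+5$ quantum examples identify a hidden subgroup of index at most $N$ with error at most $\delta$. This is optimal up to an additive constant. Earlier general bounds grow with $|G|$ or with the number of candidates.

ii) If the examples are measured one at a time, the worst-case sample complexity at index $N$ is $N^{1/2+o(1)}$.

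iii) Among instances with the same index and number of candidates, binary $\mathsf{GSP}$ is the hardest quantumly, although it is the easiest classically.

The algorithm also extends the optimal sample bound for the Abelian state hidden subgroup problem to all finite groups.

## 1 Introduction

### 1.1 Background

**Hidden subgroup problem.** A function on a finite group $G$ hides a subgroup $H$ if its level sets are the left cosets of $H$. Simon's problem [18] is the basic case of recovering $H$ from such a function. We study passive learners, which receive classical or quantum examples and cannot choose queries.

**Classical sample complexity.** Let $\mathcal H$ be the set of candidate subgroups, and suppose that they all have index $N$. Ye and Li [19] proved that a classical learner needs
$$\Omega\left(\max\left\{\frac{\log|\mathcal H|}{\log N},\sqrt{N\frac{\log|\mathcal H|}{\log N}}\right\}\right)\tag{1}$$
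uniform examples. They also gave an upper bound in terms of $N$ and the largest rank of a candidate. For subgroups of rank $k$ in $\mathbb Z_p^n$, where $N=p^{n-k}$, their bounds meet at $\Theta(\max\{k,\sqrt{kN}\})$. Thus the classical cost is unbounded even at index 2. Canonne, Chen and Mestre [4] proved the same lower bound for classical queries to this problem.

**Quantum sample complexity.** Ettinger, Høyer and Knill [8] showed that $4\log_2|G|+2$ quantum examples suffice in any group. Hayashi, Kawachi and Kobayashi [12] gave the bound
$$O\left(\frac{\log|\mathcal H|}{\log\min_{H\ne H'}[H:H\cap H']}\right).$$
Bacon, Childs and van Dam [2] found a sharp threshold at $\log_2N$ coset states for reflections in the dihedral group of order $2N$.

For Abelian groups, Fourier sampling needs only $O(\log[G:H])$ examples. Liu, Carrasco, Eisert and Bellante [14] recently proved the corresponding tight bound $\Theta(\varepsilon^{-1}\log[G:H])$ for the Abelian case of the state hidden subgroup problem of [3]. Non-Abelian cases of that problem are studied in [7, 13].

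In a general group, weak Fourier sampling finds the normal core of $H$ [11], but factoring out the core does not make the general bounds logarithmic in the index. For example, let $r$ be a power of two. The base group of $\mathbb Z_2\wr\mathbb Z_r$ has $2^{r-1}$ hyperplanes that are core-free of index $2r$, and both general bounds are linear in $r$. It is also known that measuring one example at a time can be exponentially costly [6, 10, 17].

**Motivation.** The table of results in [19] places the classical cost $\Theta(\max\{k,\sqrt{kN}\})$ of $\mathsf{GSP}$ above its quantum cost $\Theta(\log_pN)$. This suggests two questions which, to our knowledge, have not been considered.

(i) The rank is absent from the quantum entry. Is this special to Abelian groups?

(ii) Since $\mathsf{GSP}$ attains (1), it is classically the easiest instance with its parameters. Where does it stand quantumly?

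### 1.2 Problem statement and our results

**Definition 1 ($\mathsf{HSP}$).**

> **Given:** A finite group $G$, a set $\mathcal H$ of its subgroups, and examples of a function $f:G\to V$ into a finite set.
>
> **Promise:** For some $H\in\mathcal H$, we have $f(x)=f(y)$ exactly when $xH=yH$.
>
> **Problem:** Output $H$.

The *index* of the instance $(G,\mathcal H)$ is $\max_{H\in\mathcal H}[G:H]$. For a prime $p$ and $1\le k<n$, the instance $\mathsf{GSP}(p,n,k)$ has $G=\mathbb Z_p^n$, and its candidates are all subgroups of order $p^k$.

A classical example is $(x,f(x))$ with $x$ uniform. A quantum example is
$$|\psi_f\rangle=|G|^{-1/2}\sum_{x\in G}|x\rangle|f(x)\rangle .$$
Let $Q_\delta(G,\mathcal H)$ be the least number of quantum examples that achieves error at most $\delta$, in the worst case over $V$ and $f$. Write $Q=Q_{1/3}$. At error $1/3$, define $C$ similarly for classical examples, and $Q^{\rm sc}$ for *single-copy* learners. These measure one quantum example at a time, adaptively, and keep only classical information between measurements. Running time is not restricted.

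Our main result is a learner that uses neither $\mathcal H$ nor the index.

**Theorem 2.** *Let $p$ be a prime such that no smaller prime divides $|G|$; the choice $p=2$ is always allowed. For each $T\ge1$ there is a measurement of $T$ quantum examples that, for every $H\le G$ and every $f$ hiding $H$, outputs $H$ with error at most*
$$14\,([G:H]-1)\,p^{-T}.$$

Let $Q_\delta(N,p)$ be the supremum of $Q_\delta(G,\mathcal H)$ over instances of index at most $N$ in such groups. Let $Q^{\rm sc}(N)$ be the supremum of $Q^{\rm sc}(G,\mathcal H)$ over all instances of index at most $N$.

**Theorem 3.** *For every prime $p\le N$ and $0<\delta<1/2$,*
$$\log_p(N/\delta)-2<Q_\delta(N,p)<\log_p(N/\delta)+5 .$$
*The lower bound is attained by instances of $\mathsf{GSP}$.*

The method has three applications.

**Theorem 4.** *We have $N^{1/2-o(1)}\le Q^{\rm sc}(N)\le O(\sqrt{N\log N})$. In the upper bound, all but $\log_2N+O(1)$ of the examples may be classical.*

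**Corollary 5.** *Let $n-k\ge7$. Suppose that no prime below $p$ divides $|G|$, that every member of $\mathcal H$ has index $p^{n-k}$, and that $\mathcal H$ is at least as large as the candidate set of $\mathsf{GSP}=\mathsf{GSP}(p,n,k)$. Then*
$$Q(G,\mathcal H)\le Q(\mathsf{GSP})+6\qquad\text{and}\qquad C(G,\mathcal H)=\Omega(C(\mathsf{GSP})).$$

In this sense $\mathsf{GSP}$ has the smallest quantum advantage of any instance with its parameters.

**Corollary 6.** *Let $R$ be a known unitary representation of a finite group $G$. Suppose that a state $|\varphi\rangle$ is fixed by a subgroup $H$ of index at most $N$, and that $|\langle\varphi|R(g)|\varphi\rangle|\le1-\varepsilon$ for all $g\notin H$. Given $N$, $\varepsilon$ and $\delta<1/2$, one can identify $H$ with error at most $\delta$ from $O(\varepsilon^{-1}\log(N/\delta))$ copies of $|\varphi\rangle$.*

For constant $\delta$, this matches the Abelian lower bound of [14].

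**Table 1.** Sample complexity at error $1/3$.

| Learner | $\mathsf{GSP}$, with $N=p^{n-k}$ | Worst instance of index at most $N$ |
|---|---|---|
| classical | $\Theta(\max\{k,\sqrt{kN}\})$ [19] | unbounded [19] |
| quantum, single-copy | $\Theta(\log_pN)$, see [19] | $N^{1/2+o(1)}$ (Theorem 4) |
| quantum, joint | $\Theta(\log_pN)$, see [19] | $\log_2N+O(1)$ (Theorem 3) |

### 1.3 Organization

Section 2 fixes notation and states two known inequalities. Section 3 proves Theorems 2 and 3. Section 4 gives the applications, and Section 5 lists what remains open.

## 2 Preliminary

Logarithms without a subscript are binary. For a representation $W$ of $G$ and $K\le G$, let $W^K$ be the space of $K$-fixed vectors. Define the *closure*
$$\operatorname{cl}_W(K)=\{g\in G: gw=w\text{ for all }w\in W^K\}.$$
It is a subgroup containing $K$, and it depends on $K$ only through $W^K$.

Let $R(g)|x\rangle=|xg^{-1}\rangle$ be the right regular representation. The operator $\Pi_K=|K|^{-1}\sum_{k\in K}R(k)$ is a projector of rank $[G:K]$. On $T$ registers, write $P_K=\Pi_K^{\otimes T}$. Discarding the label register of $|\psi_f\rangle$ leaves the coset state $\sigma_H=\Pi_H/[G:H]$. Since $\operatorname{tr}R(g)=0$ for $g\ne1$,
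$$\operatorname{tr}(P_L\,\sigma_H^{\otimes T})=[L:L\cap H]^{-T}\qquad(L\le G).\tag{2}$$

For an irreducible representation $\lambda$ of dimension $d_\lambda$, let $Z_\lambda$ be its isotypic projector. *Weak Fourier sampling* is the projective measurement $\{Z_\lambda\}$, which commutes with every $R(g)$. On a state supported on $H$-fixed vectors, every outcome has $\lambda^H\ne0$. Taking the trace of $\Pi_H$ gives
$$\sum_\lambda d_\lambda\dim\lambda^H=[G:H].\tag{3}$$
Hence the direct sum of any set of distinct outcomes has dimension at most $[G:H]$.

We use two published inequalities.

* **Quantum union bound (Gao [9]).** For $\sigma\succeq0$ and projectors $A_1,\dots,A_m$,
$$\operatorname{tr}\sigma-\operatorname{tr}(A_m\cdots A_1\sigma A_1\cdots A_m)\le4\sum_i\operatorname{tr}((I-A_i)\sigma).$$
* **Permanent inequality (Marcus [16]).** The permanent of a positive semidefinite matrix is at least the product of its diagonal entries.

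## 3 General Bounds for $\mathsf{HSP}$

### 3.1 Lower bound

The argument allows the learner to use the label registers.

**Theorem 7 (Lower bound).** *For every prime $p\le N$ and $0<\delta<1/2$, we have $Q_\delta(N,p)>\log_p(N/\delta)-2$.*

*Proof.* Put $m=\lfloor\log_pN\rfloor$, and suppose that $T$ examples solve $\mathsf{GSP}(p,m+k,k)$ with error at most $\delta$ for every $k$. Take $f(x)=Ax$, where $A$ is a uniform $m\times(m+k)$ matrix of rank $m$ over $\mathbb F_p$. After Fourier transforms on all registers, the examples become
$$p^{-mT/2}\sum_{Y\in\mathbb F_p^{m\times T}}|A^\top Y\rangle|Y\rangle .\tag{4}$$
Let $\{F_H\}$ be the learner's measurement in this basis. For a family of vectors $v_A$, consider the seminorm $(\mathbb E_A\langle v_A|F_{\ker A}|v_A\rangle)^{1/2}$. On (4) its value is at least $\sqrt{1-\delta}$. We split (4) according to the rank of $Y$.

1. The terms of rank $m$ together have seminorm at most $\sqrt s$, where $s$ is the probability that a uniform $Y$ has rank $m$.
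2. Fix $Y$ of smaller rank. Given $A^\top Y$, the row space of $A$ is uniform among the $m$-dimensional spaces containing the columns of $A^\top Y$. There are at least $(p^{k+1}-1)/(p-1)>p^k$ such spaces. So $|A^\top Y\rangle|Y\rangle$ has seminorm at most $p^{-k/2}$.

The triangle inequality gives $\sqrt{1-\delta}\le\sqrt s+p^{(mT-k)/2}$. Letting $k\to\infty$, we obtain $s\ge1-\delta$. In particular $T\ge m$, and
$$1-\delta\le s=\prod_{i=0}^{m-1}(1-p^{i-T})\le1-p^{m-1-T}.$$
Therefore $T\ge m-1+\log_p(1/\delta)>\log_p(N/\delta)-2$. ∎

### 3.2 Upper bound

The algorithm of [8] tests every element of $G$ for membership in $H$. The number of examples it needs is logarithmic in the number of tests. Testing only until generators of $H$ are found still leaves a dependence on the rank.

Algorithm 1 does not try to generate $H$. It first obtains a representation $W$ of dimension at most $[G:H]$ in which $H$ is likely to equal its own closure. A few random elements of $H$ then have the same fixed vectors in $W$ as $H$ does, even when they generate only a tiny part of it.

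> **Algorithm 1** (parameters $T$ and $t$)
>
> 1. Take $T$ examples and discard their labels. Apply weak Fourier sampling to each register, and keep the registers. Let $W$ be the direct sum of the distinct outcomes among $\lambda_1,\dots,\lambda_T$.
> 2. Set $K=\{1\}$ and perform $t$ rounds. In each round, repeatedly draw a uniform $g\in G$ and measure $\{P_{\langle K,g\rangle},I-P_{\langle K,g\rangle}\}$. When the first outcome occurs, *accept* $g$, replace $K$ by $\langle K,g\rangle$, and end the round.
> 3. Output $\operatorname{cl}_W(K)$.

During a round the state stays in the range of $P_K$, because $P_{\langle K,g\rangle}\preceq P_K$. The draw $g=1$ is therefore always accepted, and the algorithm halts with probability 1.

#### 3.2.1 Correctness Analysis

*Proof of Theorem 2.* Take $t=T$. In this proof, put $N=[G:H]$ and $\beta=(N-1)p^{-T}$.

Draw the sequence of random group elements in advance. Define the *ideal run* on this sequence to be the one that accepts $g$ exactly when $g\in H$. Its accepted elements $h_1,\dots,h_T$ are independent, uniform in $H$, and independent of $W$. Put $K_j=\langle h_1,\dots,h_j\rangle$. The output is $H$ unless one of the following events occurs:

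* $\mathcal A$: $\operatorname{cl}_W(H)\ne H$;
* $\mathcal B$: the actual run differs from the ideal run;
* $\mathcal C$: $W^{K_T}\ne W^H$.

We first split off the part of the state that is invariant under a larger subgroup, using the dimension count from the triviality test of [12]. Let $J$ project onto the sum of the ranges of $P_{\langle H,g\rangle}$ over $g\notin H$. Then $J\preceq P_H$. Define $\sigma'=(P_H-J)/N^T$, so that
$$0\preceq\sigma'\preceq\sigma_H^{\otimes T},\qquad P_H\sigma'=\sigma',\qquad P_{\langle H,g\rangle}\sigma'=0\quad(g\notin H).\tag{5}$$
Probabilities are linear in the input state. Write $\Pr'$ for their values on the subnormalized input $\sigma'$. We establish four statements.

1. $\Pr[\mathcal A\cup\mathcal B]\le\beta+\Pr'[\mathcal A]+\Pr'[\mathcal B]$.

   *Proof of item 1.* The subgroup $\langle H,g\rangle$ depends only on $gH$. So there are at most $N-1$ such subgroups, each of index at most $N/p$. Hence
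   $$\operatorname{tr}(\sigma_H^{\otimes T}-\sigma')=\frac{\operatorname{rank}J}{N^T}\le\frac{(N-1)(N/p)^T}{N^T}=\beta .$$

2. $\Pr'[\mathcal A]=0$.

   *Proof of item 2.* Fix outcomes $\lambda_1,\dots,\lambda_T$ for which some $g\in\operatorname{cl}_W(H)\setminus H$ exists. Then $\lambda_i^H=\lambda_i^{\langle H,g\rangle}$ for every $i$. The projector $Z=\bigotimes_iZ_{\lambda_i}$ therefore satisfies $ZP_H=ZP_{\langle H,g\rangle}$, and (5) gives $Z\sigma'=0$.

3. $\Pr'[\mathcal B]\le12\beta$.

   *Proof of item 3.* Step 1 commutes with all the tests, so it does not change the distribution of their outcomes. Fix the random sequence and apply the quantum union bound to the ideal run. Tests with $g\in H$ contribute zero. In each ideal round, a given $g\notin H$ is drawn $N/|G|=1/|H|$ times in expectation, independently of earlier rounds. Averaging over the sequence gives
   $$\Pr{}'[\mathcal B]\le\frac4{|H|}\sum_{g\notin H}\ \sum_{j=0}^{T-1}\mathbb E\operatorname{tr}(P_{\langle K_j,g\rangle}\sigma').\tag{6}$$
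   Fix $g\notin H$ and write $L=\langle K_j,g\rangle$.

   If $g$ normalizes $H$, then so does $L$. Thus $P_LP_H=P_{LH}=P_{\langle H,g\rangle}$, and the term vanishes by (5).

   Otherwise $H\cap gHg^{-1}$ has index at least $p$ in $H$, so $\Pr[K_j\le gHg^{-1}]\le p^{-j}$. On this event we use $[L:L\cap H]\ge p$. Off it, Claim 9 below gives $[L:L\cap H]\ge3p/2$. By (2) and (5), the inner sum in (6) is at most
   $$\sum_{j=0}^{T-1}\left(p^{-j}p^{-T}+(3p/2)^{-T}\right)\le\left(2+T(2/3)^T\right)p^{-T}\le3p^{-T}.$$
   Since $|G\setminus H|/|H|=N-1$, item 3 follows.

4. $\Pr[\mathcal C]\le\beta$.

   *Proof of item 4.* We have $\dim W\le N$ by (3), and $W^H\ne0$. Condition on $W$ and apply Lemma 8 below.

The total error is at most $\beta+12\beta+\beta=14\beta$. ∎

The next lemma is a fixed-space analogue of the Alon–Roichman theorem [1], whose dependence on the dimensions of representations was made explicit by Landau and Russell [15].

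**Lemma 8.** *Let $W$ be a unitary representation of a group $H$ whose order has no prime divisor below $p$. For independent uniform $h_1,\dots,h_t\in H$,*
$$\Pr\left[W^{\langle h_1,\dots,h_t\rangle}\ne W^H\right]\le(\dim W-\dim W^H)\,p^{-t}.$$

*Proof.* Let $E_j$ project onto $W^{\langle h_1,\dots,h_j\rangle}\cap(W^H)^\perp$. Put $h=h_{j+1}$, and let $A=p^{-1}\sum_{a=0}^{p-1}h^a$ act on $W$. Since $A$ is the identity on the range of $E_{j+1}$, and $E_{j+1}\preceq E_j$,
$$\operatorname{tr}E_{j+1}=\operatorname{tr}(E_{j+1}A^\dagger A)\le\operatorname{tr}(E_jA^\dagger A).$$
For $0<|a|<p$, the map $h\mapsto h^a$ permutes $H$. Hence
$$\mathbb E_hA^\dagger A=p^{-1}I+(1-p^{-1})\Pi,$$
where $\Pi$ projects onto $W^H$. As $E_j\Pi=0$, we get $\mathbb E\operatorname{tr}E_{j+1}\le p^{-1}\mathbb E\operatorname{tr}E_j$. Now apply Markov's inequality to the integer $\operatorname{tr}E_t$. ∎

**Claim 9.** *Suppose that no prime below $p$ divides $|G|$. If $K\le H$, $K\not\le gHg^{-1}$ and $L=\langle K,g\rangle$, then $[L:L\cap H]\ge3p/2$.*

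*Proof.* Put $S=L\cap H$, and let $\Delta$ be the $L$-orbit of the point $H$ in $G/H$. Then $|\Delta|=[L:S]$. The group $S$ fixes the point $H$. It moves $gH\in\Delta$, because it contains $K$. Each nontrivial $S$-orbit has at least $p$ points, so $|\Delta|\ge p+1$. This settles $p=2$.

If $p$ is odd, then $|G|$ is odd. So are $|\Delta|$, every orbit length, and the number $[N_L(S):S]$ of fixed points of $S$ in $\Delta$. The number of nontrivial orbits is therefore even, and $|\Delta|\ge2p+1$. ∎

#### 3.2.2 Complexity Analysis

Only Step 1 consumes examples. By Theorem 2, the error at index at most $N$ is at most $\delta$ when
$$T=\lceil\log_p(14N/\delta)\rceil<\log_p(N/\delta)+5 .$$
Together with Theorem 7, this proves Theorem 3. The ideal run makes $T[G:H]$ tests in expectation, so the algorithm is not efficient in time.

## 4 Application

### 4.1 Single-copy measurements

*Proof of the upper bound in Theorem 4.* Put $t=\lceil\log(12N)\rceil$, and obtain $W$ by weak Fourier sampling on $t$ examples. The proofs of items 1 and 2 in Section 3.2.1 show that $\operatorname{cl}_W(H)\ne H$ with probability at most $1/12$.

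Next, as in [19], look for collisions among classical examples. These can be obtained by measuring quantum examples in the standard basis. Whenever $(y,f(y))$ repeats a label, record $x^{-1}y$, where $x$ was the first point seen with that label. Condition on the sequence of cosets and on the first point seen in each. The recorded elements are then independent and uniform in $H$.

Stop after $t$ records, and output the closure in $W$ of the group they generate. By Lemma 8, this differs from $\operatorname{cl}_W(H)$ with probability at most $1/12$.

Let $a=\lceil\sqrt{Nt}\rceil$. At most $a+t$ draws occur while fewer than $a$ labels have been seen. Each later draw gives a record with probability at least $a/N$. The expected number of draws is thus at most
$$a+t+tN/a=O(\sqrt{N\log N}).$$
Aborting at six times this bound adds at most $1/6$ to the error. ∎

The lower bound uses the second-moment method of [6, 17]. We reach the exponent $1/2$ by choosing small subgroups that cover a large part of the group. Labels are removed by a permanent inequality, as in the lower bounds of [5].

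*Proof of the lower bound in Theorem 4.* Let $n\ge5$ be prime, and let $\mathcal H$ consist of the subgroups of order $n$ in $G=S_n$. There are $(n-2)!$ of them. They intersect trivially in pairs and have index $N_0=(n-1)!$. Choose $H$ uniformly from $\mathcal H$, and $f$ uniformly among the functions hiding it. Put
$$\eta=n^32^{n/2}/\sqrt{N_0}.$$
Fix a single-copy learner that uses $T$ examples.

1. *Replacing the examples by independent copies of $\omega=\sigma_H\otimes I/|V|$ increases the error by at most $T^2/N_0+o(1)$, as $|V|\to\infty$.*

   *Proof of item 1.* Let $\tau_0$ be as in Lemma 10 below. For every product vector $b=b_1\otimes\cdots\otimes b_T$,
   $$\langle b|\tau_0|b\rangle=\operatorname{per}\big(\langle b_i|\omega|b_j\rangle\big)_{i,j}\ge\langle b|\omega^{\otimes T}|b\rangle .$$
   The measurement operator for a wrong answer is a nonnegative combination of such $|b\rangle\langle b|$. Lemma 10 now gives the statement.

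   On $\omega$, each measurement reduces to a measurement $\{F_y\}$ of $\sigma_H$, with all $F_y\neq0$. Outcome $y$ has probability $w_y(1+X_y)$, where
   $$w_y=\frac{\operatorname{tr}F_y}{|G|},\qquad \phi_y(g)=\frac{\operatorname{tr}(F_yR(g))}{\operatorname{tr}F_y},\qquad X_y=\sum_{h\in H\setminus\{1\}}\phi_y(h).$$

2. *Every such measurement satisfies $\mathbb E_H\sum_yw_yX_y^2\le\eta$.*

   *Proof of item 2.* The sets $H\setminus\{1\}$ are disjoint, so Cauchy–Schwarz gives
   $$\mathbb E_HX_y^2\le\frac{n-1}{(n-2)!}\sum_{g\in G}|\phi_y(g)|^2 .$$
   Take the isotypic blocks of $F_y/\operatorname{tr}F_y$ and trace out the multiplicity spaces. This gives $\phi_y(g)=\sum_\lambda\operatorname{tr}(B_{y\lambda}\lambda(g))$, where $B_{y\lambda}\succeq0$ has trace $\operatorname{tr}(F_yZ_\lambda)/\operatorname{tr}F_y\le1$. By Schur orthogonality,
   $$\sum_yw_y\sum_g|\phi_y(g)|^2=\sum_{y,\lambda}\frac{\operatorname{tr}F_y}{d_\lambda}\operatorname{tr}B_{y\lambda}^2\le\sum_{y,\lambda}\frac{\operatorname{tr}(F_yZ_\lambda)}{d_\lambda}=\sum_\lambda d_\lambda .$$
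   The group $S_n$ has at most $2^n$ irreducible representations, so $\sum_\lambda d_\lambda\le\sqrt{2^nn!}$. Item 2 follows.

3. *On copies of $\omega$, the success probability is at most $1/(n-2)!+\sqrt{T\eta}+4T\eta$.*

   *Proof of item 3.* Consider a reference run in which $\sigma_H$ is replaced by $I/|G|$. Its transcript is independent of $H$, so it succeeds with probability at most $1/(n-2)!$. Let $X_i$ be the value of $X_y$ at step $i$. For fixed $H$, the $X_i$ are martingale differences in the reference run. By item 2, $\mathbb E_H\mathbb E X_i^2\le\eta$.

   The likelihood ratio between the two runs is $\Lambda=\prod_i(1+X_i)\ge0$, and
   $$\max\{1-\Lambda,0\}\le\Big|\sum_iX_i\Big|+4\sum_iX_i^2 .$$
   This is immediate if $\sum_iX_i^2>1/4$. Otherwise it follows from $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. Taking expectations bounds the average total variation distance by $\sqrt{T\eta}+4T\eta$.

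If $T\le1/(100\eta)$, items 1 and 3 give success probability below $2/3$ for large $V$. Hence
$$Q^{\rm sc}(S_n,\mathcal H)>\frac{\sqrt{N_0}}{100\,n^32^{n/2}}.$$
Given large $N$, take the largest prime $n$ with $(n-1)!\le N$. The ratio of consecutive primes tends to 1, so $\log N_0\sim\log N$. Also $n=o(\log N)$. The bound is therefore $N^{1/2-o(1)}$. ∎

**Lemma 10.** *Fix $T$ and a subgroup $H\le G$ of index $N$. Let $\tau$ be the average of $|\psi_f\rangle\langle\psi_f|^{\otimes T}$ over all $f:G\to V$ hiding $H$. Put*
$$\omega=\sigma_H\otimes I/|V|,\qquad \tau_0=\sum_{\pi\in S_T}U_\pi\,\omega^{\otimes T},$$
*where $U_\pi$ permutes the examples. Then $\|\tau-\tau_0\|_1\le T^2/N+o(1)$ as $|V|\to\infty$.*

*Proof.* At a cost of $o(1)$, label the cosets independently and uniformly. For $c\in(G/H)^T$, let $|c\rangle$ be the tensor product of the uniform superpositions over its entries. Then
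$$\tau=N^{-T}\sum_{c,c'}|c\rangle\langle c'|\otimes\mathbb E\,|f(c)\rangle\langle f(c')| .$$
Let $D$ project onto the span of the $|c\rangle$ with distinct entries, acting as the identity on labels. Put $\alpha=\operatorname{tr}(D\tau)$, so that $\alpha\ge1-T^2/(2N)$.

Suppose that $c$ has distinct entries and $c'$ is not a rearrangement of $c$. Then some entry of $c$ is absent from $c'$. Averaging first over the label of that entry shows that the $(c,c')$ block has trace norm at most $|V|^{-1/2}$. These blocks and their adjoints contribute $o(1)$ in total.

The blocks in which $c$ has distinct entries and $c'$ rearranges them sum to $\tau_0D$, which has trace $\alpha$. Thus, in trace norm,
$$\tau=\tau_0D+(I-D)\tau(I-D)+o(1),$$
and the middle term is positive semidefinite with trace $1-\alpha$.

The positive semidefinite operators $\sum_\pi U_\pi$, $\omega^{\otimes T}$ and $I-D$ commute, so $\tau_0(I-D)\succeq0$. Its trace is $1-\alpha+o(1)$, because $\operatorname{tr}\tau_0=\prod_{i=0}^{T-1}(1+i/(N|V|))$. Hence $\|\tau-\tau_0\|_1\le2(1-\alpha)+o(1)$. ∎

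### 4.2 Generalized Simon's Problem

*Proof of Corollary 5.* Put $m=n-k$ and $N=p^m$. The instance $\mathsf{GSP}$ has at least $N^k$ candidates. So (1) gives $C(G,\mathcal H)=\Omega(\max\{k,\sqrt{kN}\})$, which is $\Omega(C(\mathsf{GSP}))$ by [19].

Theorem 2 gives $Q(G,\mathcal H)\le m+6$, since $14/2^6<1/3$. It remains to show that $T=m-1$ examples do not solve $\mathsf{GSP}$.

Choose $H$ and $f$ uniformly. In the Fourier basis, $\sigma_H$ is the uniform mixture of the states $|z\rangle$ with $z\in H^\perp$. So the operator $\tau_0$ of Lemma 10 is the average, over $\mathbf z\in(H^\perp)^T$, of
$$\theta_{\mathbf z}=T!\;\Sigma\left(|\mathbf z\rangle\langle\mathbf z|\otimes I/|V|^T\right)\Sigma,\qquad\text{where }\Sigma=\frac1{T!}\sum_\pi U_\pi .$$
Each $\theta_{\mathbf z}$ is positive semidefinite, has trace at most $1+T!/|V|$, and does not otherwise depend on $H$.

Given $\mathbf z$, the space $H^\perp$ is uniform among the $m$-dimensional spaces containing $z_1,\dots,z_T$. There are at least three of these. By Lemma 10, the success probability is at most
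$$\frac13+\frac{(m-1)^2}{2^m}+o(1),$$
which is below $2/3$ for $m\ge7$ and large $V$. Hence $Q(\mathsf{GSP})\ge m$. ∎

### 4.3 State hidden subgroup problem

*Proof of Corollary 6.* Define $\Pi_K$ and $Z_\lambda$ from the given representation $R$, and run Algorithm 1 on $|\varphi\rangle^{\otimes T}$. Put $\gamma=1-\varepsilon/2$. If a subgroup $L$ contains some $g\notin H$, then $\Pi_L\preceq(2I+R(g)+R(g)^\dagger)/4$. Hence
$$\langle\varphi|\Pi_L|\varphi\rangle\le\gamma.\tag{7}$$
We bound the three events of Section 3.2.1.

* Let $H'=\langle H,g\rangle$ with $g\notin H$. If $\lambda^H=\lambda^{H'}$, then $Z_\lambda|\varphi\rangle=Z_\lambda\Pi_{H'}|\varphi\rangle$. By (7), such outcomes have total probability at most $\gamma$. There are fewer than $N$ choices of $H'$, so $\Pr[\mathcal A]\le N\gamma^T$.
* The ideal run makes fewer than $tN$ draws outside $H$ in expectation. The quantum union bound and (7) give $\Pr[\mathcal B]\le4tN\gamma^T$.
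* Equation (3) still gives $\dim W\le N$. By Lemma 8, $\Pr[\mathcal C]\le N2^{-t}$.

With $t=\lceil\log(2N/\delta)\rceil$ and $T=\lceil(2/\varepsilon)\ln(10tN/\delta)\rceil$, these bounds sum to at most $\delta$. ∎

## 5 Conclusion

At index $N$, the worst-case sample complexity of $\mathsf{HSP}$ is unbounded for classical learners, $N^{1/2+o(1)}$ for single-copy quantum learners, and $\log_2N+O(1)$ for general quantum learners. With joint measurements, allowing non-Abelian groups raises the worst case by only an additive constant.

Two quantitative questions remain. We do not know whether the constant 14 in Theorem 2 can be replaced by 1, the value suggested by binary $\mathsf{GSP}$. We also do not know whether $Q^{\rm sc}(N)$ has order exactly $\sqrt{N\log N}$.
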